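# Pooling Equivalent State-Action Pairs with Unknown Profiles: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-action pairs of a Markov Decision Process (MDP) have equivalent transitions when their next-state distributions agree after sorting. If the sorting permutations, called profiles, are known, then $m$ equivalent pairs visited $n$ times each are worth one pair visited $mn$ times. We ask what they are worth when the profiles are unknown. We determine the minimax $L_1$ risk for the common sorted distribution, up to universal constants, for every $m$, every $n$ and every number of states $S$. Over a wide range of class sizes, the risk decays like $1/\log m$. This is faster than the $1/\sqrt{\log m}$ given by deconvolving the pooled histogram of counts, and it is attained by a multiplicative statistic that simulates a larger sample without aligning any two pairs. For exponentially large classes, the risk stalls at $\min\{1,\sqrt{S/n^3}\}$ when $n<S$, and is of order $(nS)^{-1/2}m^{-1/(2S)}$ when $n\ge S$. In particular, the number of visits per pair needed for constant accuracy falls from $S/\log S$ to $S^{1/3}$ as the class grows, and no further.

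## 1. Introduction

A model-based learner in a finite MDP has to estimate one next-state distribution per state-action pair. In many environments these distributions repeat up to a relabeling of the states. Asadi, Talebi, Bourel and Maillard (2019) formalized this through *profiles*, the permutations that sort the distributions, and *classes* of pairs whose sorted distributions coincide.

Consider a class of $m$ pairs, each visited $n$ times. With known profiles, the samples can be aligned and merged, and the common sorted distribution is estimated with expected error at most $\sqrt{S/(mn)}$. With a known class but unknown profiles (their Case 2), Asadi et al. sort each empirical distribution and average the results. Their confidence radius is then an average of the individual radii, so it does not decrease with $m$.

Is this a limitation of the estimator or of the data? In other words, *how much does a pair learn about its sorted distribution from the rest of its class, when nobody supplies the alignment?* We answer this question in the minimax sense.

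**Contributions.** (i) We determine the minimax risk for all $(S,n,m)$, with no separation assumption and no logarithmic gap (Theorem 1). (ii) We introduce `ProductPool`, which uses a large class to recover the expected histogram of a single pair with many more visits. For the largest classes we give a second estimator, which averages characteristic polynomials. (iii) We prove matching lower bounds. Their main ingredient is a bound on the distance between two shuffled Poisson vectors with matching moments (Lemma 3). (iv) We deduce the optimal confidence radius and the number of visits needed per pair, and show that averaging sorted vectors gains nothing in the worst case.

**Related Work.** The equivalence of Asadi et al. (2019) was carried over to Q-learning by Lyu et al. (2023). The closest work to ours is Maillard and Talebi (2024). They obtain the fully pooled rate once the individual confidence intervals are narrow enough to identify the matchings. We study the worst case, where no matching need be identifiable.

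The case $m=1$ is the classical problem of estimating a distribution up to permutation (Valiant and Valiant, 2011). For $n\gtrsim S/\log S$, Han, Jiao and Weissman (2018) obtain the rate $\sqrt{S/(n\log n)}+n^{o(1)}\min\{\sqrt{S/n},n^{-1/3}\}$. Our subject is the dependence on $m$. Our Lemma 1 and Proposition 1 adapt the histogram approach of that literature, notably Han and Shiragur (2021), and of the literature on populations of parameters (Tian et al., 2017; Vinayak et al., 2019).

For fixed $S$, the exponent $1/(2S)$ is the one suggested by orbit recovery (Bandeira et al., 2023) and by uniform finite mixtures (Hundrieser et al., 2025). Here we also obtain the dependence on $S$ and $n$. The limit $m=\infty$ asks how well $n$ power sums determine a sorted vector. Related deterministic questions arise in spectrum estimation (Fanizza et al., 2026) and for Thoma parameters (arXiv:2612.46390), and we claim no priority for that endpoint.

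Han and Niles-Weed (2024) compare a permutation mixture with its i.i.d. counterpart, and with a mixture differing in one component. Our proof of Lemma 3 builds on their spectral bound for permanents. Expanding the logarithm of a zero-free function, which we do in both the upper and lower bounds, is in the spirit of Barvinok (2016).

## 2. Model and Minimax Risk

### 2.1 The Estimation Problem

Let $S\ge2$, and let $\Delta_S^\downarrow$ be the set of non-increasing probability vectors of length $S$.

**Definition 1 (Class distribution).** A set of state-action pairs has *class distribution* $q\in\Delta_S^\downarrow$ if each pair $(s,a)$ in it has a *profile* $\sigma_{s,a}$, a bijection from $\{1,\dots,S\}$ to the states, such that $p(\sigma_{s,a}(i)\mid s,a)=q_i$ for all $i$.

The learner knows that $m$ given pairs share a class distribution, and observes $n$ independent transitions from each. It knows neither $q$ nor the profiles $\boldsymbol\sigma$.

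**Definition 2 (Minimax risk).** With the infimum taken over possibly randomized estimators,
$$R(S,n,m)=\inf_{\widehat q}\ \sup_{q,\boldsymbol\sigma}\ \mathbb E\|\widehat q-q\|_1 .$$

**Remark 1.** All our arguments use only the multiset of nonzero counts of each pair. Hence $S$ may be replaced by a known bound on the number of possible next states. In a grid-world this bound is small and the classes are large, so even $m\ge e^S$ is a natural regime.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

### 2.2 The Minimax Rate

Define
$$N=\min\{n,S\},\qquad K=\min\Big\{N,\ \log\big(em(1+N^3/n)\big)\Big\},\qquad \ell=\min\Big\{K,\ \log\frac{eN}{K}\Big\}.$$

**Theorem 1 (Value of pooling).** *For all $S\ge2$ and $n,m\ge1$,*
$$R(S,n,m)\asymp\min\Big\{1,\ \frac1K\sqrt{\frac{S\ell}{n}}\Big\}\times\begin{cases}1,&n<S,\\ m^{-1/(2S)},&n\ge S.\end{cases}$$

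For $N\ge3$ and $n\le S^2$, the formula reads as follows, with every entry capped at $1$.

| Class size | Order of the risk |
|---|---|
| $m\le N$ | $\sqrt{S/(n\log N)}$ |
| $N\le m\le e^N$ | $\sqrt{(S/n)\log(eN/\log m)}\,\big/\log m$ |
| $m\ge e^N$ and $n<S$ | $\sqrt{S/n^3}$ |
| $m\ge e^N$ and $n\ge S$ | $(nS)^{-1/2}\,m^{-1/(2S)}$ |

In this range, a class of size polynomial in $N$ improves on a single pair by only a constant factor. Sections 3 and 4 give the ingredients of the theorem, and Appendix F combines them.

## 3. Profile-Free Estimators

**Notations.** For a vector or multiset $x$, let $F_x(y)=\#\{i:x_i>y\}$. For multisets of equal size, $W(x,x')=\int|F_x-F_{x'}|$ is the $L_1$ distance between their sorted versions. Write $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The *expected histogram* at intensity $\nu$ is
$$H_{q,\nu}(y)=\sum_i\mathbb P(\mathrm{Poi}(\nu q_i)>y),\qquad y\ge0 .$$

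In Cases 1 and 2, set $\nu=n/20$. For each pair, draw $T\sim\mathrm{Poi}(\nu)$ and keep the first $\min\{T,n\}$ transitions. Let $X^1,\dots,X^m$ be the resulting count vectors. Our statistics are symmetric in the coordinates, so the analysis may index coordinates by their rank in the profile.

### 3.1 Case 1: Small Classes

The expected histogram determines $q$ in the following quantitative sense.

**Lemma 1 (Deconvolution).** *For $p,q\in\Delta_S^\downarrow$, any $\nu>0$ and any $d\ge1$,*
$$\nu\|p-q\|_1\lesssim\sqrt{S\nu/d}+S/d+e^{d/4}\|H_{p,\nu}-H_{q,\nu}\|_1 .$$

**Proposition 1.** *Let $\widehat H=\frac1m\sum_jF_{X^j}$, and let $\widehat q$ minimize $\|\widehat H-H_{p,\nu}\|_1$ over $p\in\Delta_S^\downarrow$. Then $\mathbb E\|\widehat q-q\|_1\lesssim\sqrt{S/(nK)}$.*

Appendix A proves both statements.

### 3.2 Case 2: Large Classes and the `ProductPool` Algorithm

The pooled histogram forgets which counts came from the same pair. Yet each pair uses every entry of $q$ exactly once, and a product over coordinates retains this information. Define
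$$\Psi_X(z,\omega)=\prod_i\big(1+z(e^{\mathrm i\omega X_i}-1)\big),\qquad \Phi_q(z,\omega)=\prod_i\big(1+z\,a_\omega(q_i)\big),$$
where $a_\omega(x)=\exp(\nu x(e^{\mathrm i\omega}-1))-1$. For independent Poisson counts, $\mathbb E\Psi_X=\Phi_q$.

The Taylor coefficients of $\log\Phi_q$ in $z$ give the sums $\sum_ia_\omega(q_i)^j$. The first $r$ of these determine $\sum_i(1+a_\omega(q_i))^r$. Now $(1+a_\omega(q_i))^r$ is the characteristic function of $\mathrm{Poi}(r\nu q_i)$. An accurate estimate of $\Phi_q$ therefore reveals $H_{q,r\nu}$, the expected histogram of $r$ *perfectly aligned* pairs.

> **Algorithm 1: `ProductPool`**
>
> **Input:** counts $X^1,\dots,X^m$ and an order $d\le N$.
>
> 1. Set $\zeta=d/(4N)$ and $\widehat\Phi=\frac1m\sum_j\Psi_{X^j}$.
> 2. Define $\displaystyle\|f\|_\zeta^2=\int_{-\pi}^{\pi}\frac1{2\pi}\int_0^{2\pi}|f(\zeta e^{\mathrm i\theta},\omega)|^2\,d\theta\,\frac{d\omega}{\omega^2}$.
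>
> **Output:** a minimizer $\widehat q$ of $\|\widehat\Phi-\Phi_p\|_\zeta$ over $p\in\Delta_S^\downarrow$.

**Proposition 2.** *If $\log(eN)\le d\le\frac1{50}\min\{N,\log m\}$, then `ProductPool` satisfies*
$$\mathbb E\|\widehat q-q\|_1\lesssim\frac1d\sqrt{\frac{S\log(eN/d)}n}.$$

The proof, in Appendix B, takes $r\asymp d/\log(eN/d)$.

### 3.3 Case 3: Exponentially Large Classes

Suppose $n\ge S$, and now let $X^j$ count all $n$ transitions of pair $j$. Let $e_k$ be the elementary symmetric polynomials and $(n)_k=n!/(n-k)!$. The polynomial $\chi_q(z)=\prod_i(z-q_i)$ has the unbiased estimate
$$\widehat\chi(z)=\frac1m\sum_{j=1}^m\sum_{k=0}^S(-1)^k\frac{e_k(X^j)}{(n)_k}z^{S-k}.$$
Its roots need not be real. With $\beta=\sqrt{e/(nS)}$, we let $\widehat q$ minimize over $p\in\Delta_S^\downarrow$ the criterion
$$\mathcal D(p)=\sup_{z\in\mathbb C}\frac{|\widehat\chi(z)-\chi_p(z)|}{\prod_i(|z-p_i|+\beta)-\prod_i|z-p_i|}.$$

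**Proposition 3.** *There is a universal $C_0\ge e$ such that, if $n\ge S$ and $m\ge C_0^S$, then $\mathbb E\|\widehat q-q\|_1\lesssim(nS)^{-1/2}m^{-1/(2S)}$.*

See Appendix C for the proof.

## 4. Indistinguishable Classes

Lower bounds for a single pair commonly draw the entries of $q$ at random from two priors with matching moments. A large class would detect the random fluctuations of those moments. We therefore match the power sums of two fixed multisets exactly.

**Lemma 2 (Matched multisets).** *There is a universal $C_1\ge1$ with the following property. For all integers $1\le t\le d$, there are multisets $x,x'$ in $[0,1]$ such that:*

- *they have the same size, which is at most $C_1dt^2$;*
- *their power sums of orders $1,\dots,d$ agree, and their common sum is at most $C_1d$;*
- *$W(x,x')\ge t$.*

For a multiset $\lambda$, let $\mathbb P_\lambda$ be the law of the unordered collection of independent $\mathrm{Poi}(\lambda_i)$ variables.

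**Lemma 3 (Shuffled Poisson vectors).** *Let $d,w,b$ be positive integers with $d$ larger than a universal constant, and let $u\ge0$. Let $\lambda,\lambda'$ be multisets of size $\rho$ in $[u^2,(u+w)^2]$ whose power sums of orders $1,\dots,d$ agree. Suppose that $\lambda$ contains at least $b$ copies of each node $(u+j)^2$, $0\le j\le w$, and that*
$$w^2\le d/100,\qquad\log\rho\le d/100,\qquad\rho\le d^4b,\qquad b\ge d\,e^{40w^2}.$$
*Then $\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_1\le e^{-d/2}$.*

These lemmas are proved in Appendices D and E.

**Remark 2.** The conditions restrict the window to $w^2\lesssim\min\{d,\log(\rho/d)\}$. This is the origin of $\ell$ in Theorem 1. The second restriction is the lower-bound counterpart of the gain made by `ProductPool`.

## 5. Application: Confidence Sets and Visit Counts

We return to Case 2 of Asadi et al. (2019). With equal visit counts, their aggregated estimate $\overline q$ is the average of the $m$ sorted empirical distributions.

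**Proposition 4.** *For every $m$, $\ \sup_q\mathbb E\|\overline q-q\|_1\asymp\min\{1,\sqrt{S/n}\}$.*

So any worst-case gain from pooling requires a different center. The best possible gain is as follows.

**Corollary 1 (Confidence radius).** *Consider $L_1$ balls with a data-dependent center and a deterministic radius that contain $q$ with probability at least $7/8$, for all $q$ and $\boldsymbol\sigma$. The smallest possible radius has the order given in Theorem 1.*

**Corollary 2 (Visits per pair).** *Fix $\varepsilon>0$ below a universal constant, and let $L=\log(emS)$. Up to factors depending only on $\varepsilon$, the least $n$ with $R(S,n,m)\le\varepsilon$ is*
$$S^{1/3}+\frac S{L^2}\log\Big(e+\frac S{L^3}\Big).$$

Appendix G contains the three proofs.

**Remark 3.** These results concern the sorted distribution, which is the object that defines a class. For the labeled distribution $p(\cdot\mid s,a)$, pooling cannot improve the worst-case rate $\min\{1,\sqrt{S/n}\}$. The usual hard family for that rate perturbs a uniform distribution by $\pm\varepsilon/S$ on pairs of states, and all its members have the same sorted distribution.

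## 6. Conclusion

We determined how much equivalent state-action pairs can share when their profiles are unknown. The gain is far smaller than with known profiles, but it is unbounded, and our optimal estimators obtain it from the joint behavior of the counts within each pair.

Our estimators are defined by minimization, and we make no claim about their running time. We also assumed equal visit counts and did not study regret. Efficient algorithms and the exact rate under unequal counts remain open.

## Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $f(\lambda)=\int_0^\lambda\operatorname{sign}(F_{\nu p}-F_{\nu q})$. This function is bounded and 1-Lipschitz, and
$$\nu\|p-q\|_1=\sum_i\big(f(\nu p_i)-f(\nu q_i)\big).$$

Let $J$ be the probability density proportional to $(\sin(v/4)/v)^4$. It is entire, with $|J(v)|\lesssim e^{|\Im v|}(1+|\Re v|)^{-4}$. Put $\Omega=\sqrt d$ and
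$$\phi(u)=\int_{\mathbb R}f(v^2)\,\Omega J(\Omega(u-v))\,dv .$$
Since $\phi$ is even and entire, $\phi(u)=G(u^2)$ for an entire function $G$. For real $u,v$ we have $|f((u-v)^2)-f(u^2)|\le2|uv|+v^2$. Hence
$$|G(\lambda)-f(\lambda)|\lesssim\sqrt{\lambda/d}+1/d\qquad(\lambda\ge0).\tag{1}$$

Integration by parts gives $\phi'(u)=\int2vf'(v^2)\,\Omega J(\Omega(u-v))\,dv$, so $|\phi'(u)|\lesssim(1+|u|)e^{\Omega|\Im u|}$. Thus $|G'(u^2)|\lesssim e^{\Omega|\Im u|}$ for $|u|\ge1$.

Write $e^zG'(z)=\sum_kc_kz^k/k!$. For $k\ge1$, apply Cauchy's formula on $z=ke^{\mathrm i\theta}$ and set $y=\sqrt k\,|\sin(\theta/2)|$. Stirling's formula and $\Omega y\le y^2+d/4$ give
$$|c_k|\lesssim\frac{k!\,e^k}{k^k}\int_{-\pi}^\pi e^{-2y^2+\Omega y}d\theta\lesssim e^{d/4}\sqrt k\int_{-\pi}^\pi e^{-k\sin^2(\theta/2)}d\theta\lesssim e^{d/4}.$$
The maximum principle gives $|c_0|\lesssim e^\Omega\lesssim e^{d/4}$.

Integrating $G'(\lambda)=\sum_kc_k\pi_\lambda(k)$ yields $G(\lambda)=G(0)+\sum_kc_k\mathbb P(\mathrm{Poi}(\lambda)>k)$. Therefore
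$$\Big|\sum_i\big(G(\nu p_i)-G(\nu q_i)\big)\Big|\lesssim e^{d/4}\|H_{p,\nu}-H_{q,\nu}\|_1 .$$
Combine this with (1), using $\sum_i\sqrt{p_i}\le\sqrt S$ and the same bound for $q$. ∎

**A tail estimate.** Let $\tau_\lambda(y)=|\mathbb P(\mathrm{Poi}(\lambda)>y)-\mathbb I\{\lambda>y\}|$. We claim that, for every $\nu>0$,
$$\Lambda(q,\nu):=\int_0^\infty\Big(\sum_i\tau_{\nu q_i}(y)\Big)^{1/2}dy\lesssim\sqrt S+\min\{\sqrt{S\nu},\nu^{2/3}\}.\tag{2}$$
Chernoff's bound gives $\tau_\lambda(y)\le e^{-(\sqrt y-\sqrt\lambda)^2}$. With $S_j=\#\{i:\lfloor\sqrt{\nu q_i}\rfloor=j\}$, it follows that $\Lambda\lesssim\sum_{j\ge0}(j+1)\sqrt{S_j}$. The term $j=0$ is at most $\sqrt S$.

For the other terms, use $\sum_jj^2S_j\le\nu$. First, $\sum_jj\sqrt{S_j}\le\sum_jjS_j\le\sqrt{S\nu}$. Second, the terms with $j\le\nu^{1/3}$ sum to at most $\nu^{2/3}$ by Cauchy–Schwarz, and the rest sum to at most $\sum_{j>\nu^{1/3}}jS_j\le\nu^{2/3}$. This proves (2).

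**Truncation.** Take $\nu=n/20$. Couple each count vector $X$ with the counts $X^*$ of all $T$ transitions in an extended sample. The coordinates of $X^*$ are independent $\mathrm{Poi}(\nu q_i)$ variables, $\|X-X^*\|_1=(T-n)_+$, and
$$\mathbb E\big[4^T\mathbb I\{T>n\}\big]\le2^{-n}\,\mathbb E8^T=2^{-n}e^{7n/20}\le e^{-n/3}.\tag{3}$$

**Proof of Proposition 1.** The variance of $F_{X^*}(y)$ is at most $\sum_i\tau_{\nu q_i}(y)$. By (2) and (3),
$$\mathbb E\|\widehat H-H_{q,\nu}\|_1\lesssim\sqrt{\frac{Sn}m}\Big(n^{-1/2}+\min\{1,(n/S^3)^{1/6}\}\Big)+e^{-n/3}.$$
Since $N^3/n\le\min\{n^2,S^3/n\}$, the bracket is $\lesssim(1+N^3/n)^{-1/6}$. The right side is therefore $\lesssim\sqrt{Sn}\,e^{-K/6}$.

By minimality, $\|H_{\widehat q,\nu}-H_{q,\nu}\|_1\le2\|\widehat H-H_{q,\nu}\|_1$. Lemma 1 with $d=\max\{1,K/3\}$ bounds the risk by $C(x+x^2)$, where $x=\sqrt{S/(nK)}$. The risk is also at most $2$, hence at most $Cx$. ∎

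## Appendix B. Proof of Proposition 2

Let $r=\lfloor d/\log(eN/d)\rfloor\ge1$ and $\nu'=r\nu$. Fix $p,q\in\Delta_S^\downarrow$, and put $D=H_{p,\nu'}-H_{q,\nu'}$.

**Recovering the larger histogram.** Fix $\omega$, and let $\epsilon(\omega)$ be the root mean square of $\Phi_p-\Phi_q$ on $|z|=\zeta$. We have $|a_\omega(x)|\le\min\{2,2\nu x\}$, so $\sum_i|a_\omega(q_i)|\le2N$. For $|z|\le\zeta$, we also have $|za_\omega(q_i)|\le1/2$. With primes denoting derivatives in $z$, it follows that
$$|\Phi_q|\ge e^{-d},\qquad|z\Phi_q'/\Phi_q|\le d,$$
and likewise for $p$.

On $|z|=\zeta/2$, both $|\Phi_p-\Phi_q|$ and $|z(\Phi_p-\Phi_q)'|$ are $\lesssim\epsilon(\omega)$. So on this circle,
$$\Big|\frac{z\Phi_p'}{\Phi_p}-\frac{z\Phi_q'}{\Phi_q}\Big|=\Big|\frac{z(\Phi_p-\Phi_q)'}{\Phi_p}-\frac{z\Phi_q'}{\Phi_q}\cdot\frac{\Phi_p-\Phi_q}{\Phi_p}\Big|\lesssim e^{2d}\epsilon(\omega).$$
The coefficient of $z^j$ in $z\Phi_q'/\Phi_q$ is $(-1)^{j-1}\sum_ia_\omega(q_i)^j$. Cauchy's estimates and the binomial theorem now give
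$$\Big|\sum_i(1+a_\omega(p_i))^r-\sum_i(1+a_\omega(q_i))^r\Big|\lesssim e^{2d}(1+2/\zeta)^r\epsilon(\omega)\le e^{5d}\epsilon(\omega),$$
because $1+2/\zeta\le(eN/d)^3$. The expression inside the absolute value equals $(e^{\mathrm i\omega}-1)\sum_{k\ge0}D(k)e^{\mathrm ik\omega}$. By Parseval's identity,
$$\|D\|_2^2\lesssim e^{10d}\|\Phi_p-\Phi_q\|_\zeta^2.\tag{4}$$

**Deconvolution.** Pointwise,
$$|D|\le|F_{\nu'p}-F_{\nu'q}|+\sum_i\tau_{\nu'p_i}+\sum_i\tau_{\nu'q_i}.$$
The first term is an integer, so it is at least its square root. By (2) and $\nu'\ge1/20$,
$$\int|D|^{1/2}\le\nu'\|p-q\|_1+C\sqrt{S\nu'}.$$

For any $\eta>0$, we have $|D|\le\eta|D|^{1/2}+\eta^{-2}D^2$. Insert this in Lemma 1 at intensity $\nu'$, with $\eta=ce^{-d}$. For small $c$, the resulting multiple of $\nu'\|p-q\|_1$ can be absorbed in the left side. Using (4), we obtain
$$\nu'\|p-q\|_1\lesssim\sqrt{S\nu'/d}+S/d+e^{13d}\|\Phi_p-\Phi_q\|_\zeta^2.\tag{5}$$

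**Sampling error.** Suppose the supports of two count vectors $X,X'$ together contain at most $k$ coordinates. Telescoping the products gives, for $|z|=\zeta$,
$$|\Psi_X-\Psi_{X'}|\le(1+2\zeta)^k\min\{2,|\omega|\,\|X-X'\|_1\}.$$
Integrating,
$$\|\Psi_X-\Psi_{X'}\|_\zeta^2\le8(1+2\zeta)^{2k}\|X-X'\|_1.\tag{6}$$

For independent copies $X,X'$, take $k=2N$ and note that $\mathbb E\|X-X'\|_1\lesssim\sqrt{Sn}$. The variance of $\widehat\Phi$ in this norm is thus $\lesssim e^{2d}\sqrt{Sn}/m$.

For the bias, apply (6) to $X,X^*$ with $k=T$. Since $T(9/4)^T\le4^T$, Jensen's inequality and (3) bound the squared bias by $8e^{-n/3}$. The assumption on $d$ now gives
$$\mathbb E\|\Phi_{\widehat q}-\Phi_q\|_\zeta^2\le4\,\mathbb E\|\widehat\Phi-\Phi_q\|_\zeta^2\lesssim e^{-16d}\sqrt{Sn}.$$

By (5), the risk is $\lesssim x+x^2$ with $x=\sqrt{S/(rnd)}$. As before, it is then $\lesssim x$. Finally, $r\asymp d/\log(eN/d)$. ∎

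## Appendix C. Proof of Proposition 3

**Error of the polynomial.** Let $\xi_1,\dots,\xi_n$ be the ranks observed from one pair. Its polynomial is the average of $\prod_i(z-\mathbb I\{\xi_{\iota(i)}=i\})$ over injections $\iota:\{1,\dots,S\}\to\{1,\dots,n\}$. Hence
$$\widehat\chi(z)-\chi_q(z)=\sum_{I\ne\emptyset}U_I\prod_{i\notin I}(z-q_i),$$
where $U_I$ averages the centered variables $\prod_{i\in I}(q_i-\mathbb I\{\xi_{\iota(i)}=i\})$ over injections and pairs.

Let $k=|I|$, and consider injections defined on $I$. Terms with different ranges $\iota(I)$ are orthogonal. For a fixed range, $\sum_\iota\prod_{i\in I}\mathbb I\{\xi_{\iota(i)}=i\}$ is the indicator of an event of probability $k!\prod_{i\in I}q_i$. Centering in each variable is an orthogonal projection, so it does not increase the second moment. Summing over the $\binom nk$ ranges and using $(n)_k\ge(n/e)^k$ gives
$$\mathbb EU_I^2\le\frac{\prod_{i\in I}q_i}{m\,(n)_k}\le\frac{\beta^{2k}}m\prod_{i\in I}(Sq_i).$$

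Thus $Z=\max_I|U_I|/\beta^{|I|}$ satisfies
$$\mathbb EZ^2\le\frac1m\prod_i(1+Sq_i)\le\frac{2^S}m,\qquad\mathcal D(\widehat q)\le\mathcal D(q)\le Z.$$

**Localizing the roots.** We use Cartan's covering argument. Write $p=\widehat q$, and assume $Z>0$, since otherwise $p=q$. For a large universal $B$, put
$$h=\beta\max\{BZ^{1/S},B^SZ\}.$$
Call an open interval *heavy* if, for some $k\ge1$, it has length $2kh/S$ and contains at least $k$ of the $2S$ numbers $p_i,q_i$.

The union $U$ of the heavy intervals contains all these numbers. Each compact subset of $U$ has a finite cover by heavy intervals with overlap at most two, so $|U|\le8h$. Let $U_j$ be the finitely many components of $U$, and let $D_j$ be the disjoint open discs having them as diameters.

If $z\notin\bigcup_jD_j$, the $k$-th nearest of the $2S$ numbers is at distance at least $kh/S$ from $z$. Otherwise the interval with center $\Re z$ and radius $kh/S$ would be heavy, and its disc would contain $z$. For such $z$,
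$$\Big|\frac{\widehat\chi}{\chi_q}-1\Big|\le Z\sum_{k=1}^S\binom Sk\frac{(S\beta/h)^k}{k!}\le Z(2e)^S\max\{\beta/h,(\beta/h)^S\}=(2e/B)^S.$$
The same holds for $p$. On every circle $\partial D_j$, the principal logarithm of $\chi_p/\chi_q$ is therefore defined and has modulus $\lesssim(2e/B)^S$. In particular, $D_j$ contains equally many $p_i$ and $q_i$.

**Comparing the roots.** Let $f$ be 1-Lipschitz on $U_j$ and zero at its center. Jackson's theorem gives a polynomial $P$ of degree at most $S$ with $|f-P|\lesssim|U_j|/S$ on $U_j$. Markov's inequality for derivatives and the Bernstein–Walsh growth bound give $|P'|\lesssim S^23^S$ on $\partial D_j$.

By the residue theorem and integration by parts,
$$\Big|\sum_{p_i\in D_j}P(p_i)-\sum_{q_i\in D_j}P(q_i)\Big|=\frac1{2\pi}\Big|\oint_{\partial D_j}P'\log\frac{\chi_p}{\chi_q}\,dz\Big|\lesssim|U_j|\,S^2(6e/B)^S\lesssim|U_j|.$$
Replacing $P$ by $f$ costs another $C|U_j|$. Taking the supremum over $f$ and summing over $j$ gives $\|p-q\|_1\lesssim h$.

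Finally,
$$\mathbb Eh\lesssim\beta\big(m^{-1/(2S)}+(\sqrt2B)^Sm^{-1/2}\big).$$
For $m\ge(\sqrt2B)^{4S}$, the second term in the bracket is at most $m^{-1/4}\le m^{-1/(2S)}$. ∎

## Appendix D. Proof of Lemma 2

We construct a real-valued candidate for $F_x-F_{x'}$ and round it without changing its moments.

**The candidate.** Write $y=\sin^2(\theta/2)$ for $\theta\in[0,\pi]$, and define
$$A(\theta)=\Big(\frac{\sin(t\theta/2)}{t\sin(\theta/2)}\Big)^4,\qquad g(y)=13\,t^3A(\theta)\operatorname{sign}\sin(3d\theta).$$
Extend $g$ by zero outside $[0,1]$.

The function $A$ is a cosine polynomial of degree $2t-2$. If $\deg P<d$, then $A(\theta)P(y)\sin\theta$ is a sine polynomial of degree below $3d$. The function $\operatorname{sign}\sin(3d\theta)$ has no such frequencies, so $\int gP\,dy=0$. Also $A\ge(2/\pi)^4$ on $[0,\pi/t]$ and $\sin^2(\pi/2t)\ge t^{-2}$, so $\int|g|\ge2t$.

We have $A\lesssim(1+t\theta)^{-4}$ and $|A'|\lesssim t(1+t\theta)^{-4}$. Summing the jumps at $\theta=j\pi/(3d)$ and integrating the derivative between them gives
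$$\int|dg|\lesssim t^3\sum_{j\ge0}(1+jt/d)^{-4}+t^3\lesssim dt^2,$$
$$\int y\,|dg|\lesssim t^3\sum_{j\ge1}(j/d)^2(1+jt/d)^{-4}+t\lesssim d.$$
The function $g$ has $O(d)$ monotone pieces. On any interval, the variation of $\lfloor g\rfloor$ therefore exceeds that of $g$ by at most $O(d)$. So both bounds also hold for $\lfloor g\rfloor$.

**Rounding.** We use the classical argument for Markov's moment problem (Krein and Nudelman, 1977). Consider the functions $h:[0,1]\to[0,1]$ with the same moments of orders $0,\dots,d-1$ as $g-\lfloor g\rfloor$. By weak compactness, one of them minimizes the moment of order $d$.

Its moment vector lies on the boundary of the convex set of all moment vectors of $[0,1]$-valued functions. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most $d$ such that $h$ maximizes $\int hP$. Hence $h=\mathbb I\{P>0\}$ almost everywhere. Extended by zero, $h$ has at most $d+2$ jumps.

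Let $F$ be the right-continuous version of $\lfloor g\rfloor+h$. It is an integer-valued step function, it is orthogonal to polynomials of degree below $d$, and $|F-g|\le1$ almost everywhere.

Let $x$ list its downward jumps and $x'$ its upward jumps, with multiplicity and including those at $0$ and $1$. The two multisets have equal size, and $F=F_x-F_{x'}$. The variation bounds control their size and sum. For $1\le k\le d$, their power sums differ by $\int ky^{k-1}F\,dy=0$. Finally, $W(x,x')=\int|F|\ge2t-1\ge t$. ∎

## Appendix E. Proof of Lemma 3

**Gaussian representation.** Let $Q=\frac1\rho\sum_i\pi_{\lambda_i}$, and let $(Z_k)_{k\ge0}$ be independent standard complex Gaussians. Define the random entire function $G$ and its decomposition by
$$G(z)=\sum_kZ_k\frac{\pi_z(k)}{\sqrt{Q(k)}},\qquad Y=\sum_kZ_k\sqrt{Q(k)},\qquad G_1=G-Y.$$
Since $\sum_k\pi_z(k)=1$ for every complex $z$, the variable $Y$ is independent of $G_1$. Also $\sum_iG_1(\lambda_i)=0$.

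Encode a multiset of counts by its multiplicities $h=(h_k)$. In multi-index notation,
$$\prod_iG(\lambda_i)=\sum_h\mathbb P_\lambda(h)\,Z^h/Q^{h/2}.$$
The monomials $Z^h$ are orthogonal with squared norms $h!$, and $\rho!\,Q^h/h!$ is a probability distribution on $h$. By Cauchy–Schwarz,
$$\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_1^2\le\frac1{\rho!}\,\mathbb E\Big|\prod_iG(\lambda_i)-\prod_iG(\lambda_i')\Big|^2.\tag{7}$$

We use two facts about a nonnegative Hermitian form $\mathsf M$ in $Z$ with summable eigenvalues $\alpha_j$. Its trace is $\mathbb E\mathsf M$, and $\mathbb E\mathsf M^\rho/\rho!$ is the coefficient of $v^\rho$ in $\prod_j(1-v\alpha_j)^{-1}$. In addition, convexity gives
$$\prod_j(1-\alpha_j)^{-1}\le\gamma^{-2\sum_j\alpha_j}\qquad\text{if }\max_j\alpha_j\le1-\gamma\text{ and }0<\gamma\le\tfrac12.\tag{8}$$

**Two quadratic forms.** Write the window as $I=[z_0-a,z_0+a]$. Let
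$$\mathsf A=\frac1\rho\sum_i|G_1(\lambda_i)|^2,\qquad\mathsf B=\frac1{2\pi}\int_0^{2\pi}|G_1(z_0+4ae^{\mathrm i\theta})|^2d\theta .$$
Then $\frac1\rho\sum_i|G(\lambda_i)|^2=|Y|^2+\mathsf A$. By Cauchy–Schwarz on the Taylor series, $|G_1|^2\le\frac43\mathsf B$ on the disc $\mathbb D=\{|z-z_0|\le2a\}$.

The trace of $\mathsf A$ satisfies
$$\mathbb E\mathsf A\le\sum_k\max_{z\in I}\pi_z(k)-1\le\int_I\sum_k|\partial_z\pi_z(k)|\,dz\le\int_Iz^{-1/2}dz=2w.$$

For the trace of $\mathsf B$, we use the identity
$$\sum_k\frac{|\pi_z(k)|^2}{\pi_\mu(k)}=e^{|z-\mu|^2/\mu}\qquad(z\in\mathbb C,\ \mu>0).\tag{9}$$
With $\mu=(u+w)^2$, we have $Q\ge(b/\rho)\pi_\mu$ and $a\le w\sqrt\mu$. Hence $\mathbb E\mathsf B\le(\rho/b)e^{25w^2}$.

**Spectral gap of $\mathsf A$.** In this paragraph, regard $Z$ as a deterministic vector in $\ell^2$. Then $G(z)$ is the mean of $k\mapsto Z_k/\sqrt{Q(k)}$ under $\pi_z$. Let $\varsigma(z)$ be the corresponding standard deviation, and let $V=\frac1\rho\sum_i\varsigma(\lambda_i)^2$. The law of total variance gives $\|Z\|_2^2\ge\mathsf A+V$.

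For $z,z'\ge0$, the weights $\sqrt{\pi_z(k)\pi_{z'}(k)}$ sum to $e^{-(\sqrt z-\sqrt{z'})^2/2}$. Summing the triangle inequality against these weights and applying Cauchy–Schwarz gives
$$|G(z)-G(z')|\le e^{(\sqrt z-\sqrt{z'})^2/2}\big(\varsigma(z)+\varsigma(z')\big).$$
Applied to all pairs $\lambda_i,\lambda_j$, this yields $\mathsf A\le2e^{w^2}V$. Applied along the chain of nodes, it yields
$$|G(\lambda_i)-G(u^2)|\le\sqrt e\Big(\varsigma(\lambda_i)+2\sum_{j=0}^w\varsigma\big((u+j)^2\big)\Big).$$
Since $\sum_j\varsigma((u+j)^2)^2\le(\rho/b)V$, we also get $\mathsf A\le50wd^4V$. The largest eigenvalue of $\mathsf A$ is therefore at most
$$1-\max\{e^{-w^2}/3,\ d^{-5}\}.\tag{10}$$

We now split the expectation in (7) into two events.

**The event $6\mathsf B\le|Y|^2$.** Here $|G_1/Y|\le1/2$ on $\mathbb D$, so $\log(G/Y)$ is analytic and bounded by $1$ there. On $I$, it is within $2^{-d}$ of its Taylor polynomial of degree $d$. The matching power sums give
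$$\prod_iG(\lambda_i')=e^\eta\prod_iG(\lambda_i),\qquad|\eta|\le2\rho\,2^{-d}\le1 .$$

By the AM–GM inequality, this event contributes at most $16\rho^24^{-d}\,\mathbb E(|Y|^2+\mathsf A)^\rho/\rho!$ to (7). The form $|Y|^2+\mathsf A$ has one eigenvalue $1$, together with the eigenvalues $\alpha_j$ of $\mathsf A$. By (8) and (10),
$$\frac{\mathbb E(|Y|^2+\mathsf A)^\rho}{\rho!}\le\prod_j(1-\alpha_j)^{-1}\le d^{20w}.$$
Since $\rho\le e^{d/100}$ and $w\le\sqrt d/10$, the contribution is at most $e^{-d}/2$ for large $d$.

**The event $|Y|^2<6\mathsf B$.** Here the analytic function $G(z)\overline{G(\bar z)}$ is bounded by $13\mathsf B$ on $\mathbb D$. By Taylor expansion again, the averages of $|G|^2$ over $\lambda$ and over $\lambda'$ differ by at most $26\cdot2^{-d}\mathsf B$.

Put $\kappa=be^{-26w^2}/(42\rho)$. The hypotheses give $26\cdot2^{-d}\le\kappa$ for large $d$. On this event, both averages are therefore at most
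$$\mathsf M=(1-\kappa)|Y|^2+\mathsf A+7\kappa\mathsf B.$$
Since $7\kappa\,\mathbb E\mathsf B\le e^{-w^2}/6$, (10) shows that every eigenvalue of $\mathsf M$ is at most $1-\kappa$. Its trace is at most $2w+7/6$.

Bound the coefficient of $v^\rho$ by evaluating the generating function at $v=1+\kappa/2$. By AM–GM and (8), this event contributes at most
$$\frac{4\,\mathbb E\mathsf M^\rho}{\rho!}\le4(1+\kappa/2)^{-\rho}(2/\kappa)^{8w}\le4\exp(-\kappa\rho/3+8wd)\le e^{-d}/2 .$$
The last step uses $\kappa\rho\ge de^{14w^2}/42$. Adding the two contributions proves the lemma. ∎

## Appendix F. Proof of Theorem 1

### F.1 Upper Bound

If $K<200\log(eN)$, then $\ell\gtrsim K$, and Proposition 1 gives $R\lesssim K^{-1}\sqrt{S\ell/n}$. Otherwise $\log m\ge K-2\log(eN)\ge K/2$, and Proposition 2 with $d=K/100$ gives the same bound. Also $R\le2$ always.

Now suppose $n\ge S$. If $m<C_0^S$, then $m^{-1/(2S)}\asymp1$. If $m\ge C_0^S$, then $K=S$ and $\ell=1$, and Proposition 3 applies.

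### F.2 Lower Bound

**Reduction.** Draw the profiles independently and uniformly. The multiset of counts of each pair is then sufficient. Let $P_q^{(n)}$ be its law.

Let $\mathrm D$ be total variation or $\chi^2$-divergence. By subsampling, $\mathrm D(P_p^{(n)},P_q^{(n)})$ is nondecreasing in $n$. A variable $T\sim\mathrm{Poi}(2n)$ satisfies $\mathbb P(T\ge n)\ge1/2$, so
$$\mathrm D(P_p^{(n)},P_q^{(n)})\le2\,\mathbb E\,\mathrm D(P_p^{(T)},P_q^{(T)})=2\,\mathrm D(\mathbb P_{2np},\mathbb P_{2nq}).\tag{11}$$

Fix a large universal $K_0$ and a small universal $c_0$.

**Regime 1: $K_0\le K\le c_0N$.** Here $K=\log(em(1+N^3/n))$, and $\ell$ exceeds any required constant. Put
$$d=\lceil1000K\rceil,\qquad w=\lfloor\sqrt\ell/10\rfloor,\qquad C_2=C_1+1.$$

A *block* with parameters $(u,t,a)$ has two versions. The first consists of $a$ copies of the multiset $x$ from Lemma 2, mapped increasingly and affinely from $[0,1]$ onto $[u^2,(u+w)^2]$, together with $b=\lfloor ad/(2w)\rfloor$ copies of each node. The second uses $x'$ in place of $x$. The size of a block is $\rho\le C_2adt^2$.

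Lemma 3 applies to the two versions whenever
$$e^{\ell/2}\le a\le e^{2K}.\tag{12}$$
Indeed, $w^2\le d/100$ and $b\ge de^{50w^2}/(4w)\ge de^{40w^2}$. Moreover, $\rho/b\le4C_2wd^2\le d^4$ and $\log\rho\le2K+\log(C_2d^3)\le d/100$.

*(a) Suppose $n<Sw^2$.* Use one block, with
$$u=0,\qquad t=\min\{d,\lfloor w\sqrt{S/n}\rfloor\},\qquad a=\lfloor n/(2C_2dw^2)\rfloor .$$
Its size is at most $S/2$, and its sum is at most $C_2adw^2\le n/2$. The lower bound in (12) follows from $n/K\ge e^{\ell-1}$. For the upper bound, $n\le Nw^2\le N^2$ gives $a\le N\le N^3/n\le e^K$. The two versions are at distance at least
$$aw^2t\gtrsim n\min\{1,(w/d)\sqrt{S/n}\}.$$

*(b) Suppose $n\ge Sw^2$.* Then $N=S$. Set
$$J_0=\Big\lfloor\frac{\sqrt{n/S}}w\Big\rfloor,\quad M=\Big\lfloor\frac S{2C_2d}\Big\rfloor,\quad J=\min\Big\{J_0,\Big\lfloor\frac M{\lceil e^{\ell/2}\rceil}\Big\rfloor\Big\},\quad a=\Big\lfloor\frac MJ\Big\rfloor .$$
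We have $J\ge1$ because $S/K\ge e^{\ell-1}$. Condition (12) holds, since
$$\lceil e^{\ell/2}\rceil\le a\le\max\{2w\sqrt{S^3/n},\ 2\lceil e^{\ell/2}\rceil\}.$$

Use $J$ blocks with $t=1$ and $u=jw$, for $J_0-J\le j<J_0$. Together they have at most $S/2$ entries, each at most $n/S$. The distances between the versions of the blocks add up to at least
$$aJJ_0w^2\gtrsim(w/d)\sqrt{nS}.$$

In both cases, choose a version of each block and divide all entries by $2n$. Add one entry carrying the remaining mass, which does not depend on the choices, and pad with zeros. This gives a hypercube in $\Delta_S^\downarrow$. By Lemma 3 and (11), neighboring vertices induce laws of the full data within total variation $me^{-d/2}\le1/2$.

Sorting does not increase $L_1$ distances (Asadi et al., 2019), so we may take the estimator to be sorted and nonnegative. Its loss is then $\int|F_{\widehat q}-F_q|$. The windows have disjoint interiors, and inside each one, $F_q$ depends only on the version of that block.

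Assouad's lemma now bounds the risk below by a quarter of the diameter of the hypercube. This is $\gtrsim\min\{1,K^{-1}\sqrt{S\ell/n}\}$, as required.

**Regime 2: $K>c_0N$.** Now $K\asymp N$ and $\ell\asymp1$. We use the Chebyshev pair
$$y_j=\cos(2j\pi/S),\qquad y_j'=\cos((2j+1)\pi/S),\qquad 0\le j<S.$$
Both multisets sum to zero, and their power sums of orders below $S$ agree. Moreover $W(y,y')=2$, because $|F_y-F_{y'}|=1$ almost everywhere on $(-1,1)$.

*(a) Suppose $n<S$.* The probabilities under $P_q^{(n)}$ are symmetric polynomials of degree $n$ in $q$. Two vectors with equal power sums up to order $n$ are therefore indistinguishable for every $m$.

If $S\ge2C_1n$, use Lemma 2 with $d=n$ and $t=\min\{n,\lfloor\sqrt{S/(2C_1n)}\rfloor\}$. Divide by $C_1n$ and complete to probability vectors as above. Their distance is at least $t/(C_1n)$.

If $S<2C_1n$, use $(1+y)/S$ and $(1+y')/S$, which are at distance $2/S$ after sorting. Either way, $R\gtrsim\min\{1,\sqrt{S/n^3}\}$.

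*(b) Suppose $n\ge S$.* Put $\mu=2n/S\ge2$ and $\eta=c_1\mu^{-1/2}m^{-1/(2S)}$, with $c_1\le1/2$ small. Compare $(1+\eta y)/S$ with $(1+\eta y')/S$. After sorting, their distance is $2\eta/S$.

Let $P_z$ be the symmetrization of $\bigotimes_j\pi_{\mu(1+zy_j)}$, and define $P_z'$ likewise. The geometric mean $\widetilde\mu$ of the numbers $\mu(1+\eta y_j)$ satisfies $\mu\ge\widetilde\mu\ge\mu e^{-\eta^2}\ge\mu-1$. By AM–GM over permutations,
$$P_\eta\ge e^{-S}\pi_{\widetilde\mu}^{\otimes S}.$$

Use the norm $\|P\|^2=\sum|P|^2/\pi_{\widetilde\mu}^{\otimes S}$. For complex $|z|=\mu^{-1/2}$, identity (9) and $(\sqrt\mu+1)^2/(\mu-1)\le6$ give $\|P_z\|,\|P_z'\|\le e^{3S}$.

The coefficient of $z^k$ in $P_z$ is a symmetric polynomial of degree $k$ in $y$. Hence $P_z-P_z'$ vanishes to order $S$ at zero, and the Schwarz lemma gives
$$\chi^2(P_\eta',P_\eta)\le e^S\|P_\eta-P_\eta'\|^2\le4e^{7S}(\mu\eta^2)^S\le\frac1{8m}.$$
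By (11), the full data have $\chi^2$-divergence at most $e^{1/4}-1$, and so total variation at most $1/2$. Le Cam's bound gives $R\ge\eta/(2S)\gtrsim(nS)^{-1/2}m^{-1/(2S)}$.

**Regime 3: $K<K_0$.** Replace $m$ by $\lceil e^{K_0}\rceil m$. This cannot increase the risk, changes the claimed rate by only a constant factor, and leads to Regime 1 or 2. ∎

## Appendix G. Proofs for Section 5

**Proof of Proposition 4.** The upper bound follows from convexity, the non-expansiveness of sorting, and the standard bound $\sqrt{S/n}$ for one empirical distribution.

For the lower bound, let $q$ be uniform, and let $v$ be one sorted empirical distribution minus $q$. The partial sums of $v$ are concave in the index, vanish at $0$ and $S$, and have maximum $\|v\|_1/2$. The partial sum at $\lfloor S/2\rfloor$ is therefore at least $\|v\|_1/6$. Averaging over pairs gives
$$\mathbb E\|\overline q-q\|_1\ge\tfrac16\,\mathbb E\|v\|_1=\frac S{6n}\,\mathbb E\big|\mathrm{Bin}(n,1/S)-n/S\big|.$$
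The last expectation is $\asymp\min\{n/S,\sqrt{n/S}\}$ (Berend and Kontorovich, 2013). ∎

**Proof of Corollary 1.** Markov's inequality gives the upper bound. Each family in Appendix F.2 has a diameter $D$ at least a constant times the rate, and minimax risk at least $D/4$.

Given a valid ball of radius $\varepsilon$, project its center onto the family. The resulting estimator has risk at most $2\varepsilon+D/8$. Hence $\varepsilon\ge D/16$. ∎

**Proof of Corollary 2.** For $S^{1/4}\le n<S$, we have $K\asymp\min\{n,L\}$ and $\ell\asymp\log(en/K)$. Theorem 1 becomes
$$R^2\asymp\min\Big\{1,\ \frac S{n^3}+\frac{S\log(e+n/L)}{nL^2}\Big\}.$$

Let $n_0$ be the expression in the corollary. Treating $S\ge L^3$ and $S<L^3$ separately shows that the sum above is $\asymp1$ at $n=n_0$. Up to constants, the sum decreases at least as fast as $n^{-1/2}$.

Moreover, $S^{1/3}\le n_0=o(S)$ uniformly in $m$, so fixed multiples of $n_0$ lie in the stated range for large $S$. Since $R$ is non-increasing in $n$, the claim follows for large $S$. For bounded $S$, it follows from $R\le\sqrt{S/n}$. ∎

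## References

- M. Asadi, M. S. Talebi, H. Bourel and O.-A. Maillard. Model-based reinforcement learning exploiting state-action equivalence. *ACML*, 2019. arXiv:1910.04077.
- A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 2023.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 2013.
- M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.
- Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.
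- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
- S. Hundrieser, T. Manole, D. Litskevich and A. Munk. Local Poisson deconvolution for discrete signals. Preprint, 2025.
- M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
- Y. Lyu, A. Côme, Y. Zhang and M. S. Talebi. Scaling up Q-learning via exploiting state–action equivalence. *Entropy*, 2023.
- O.-A. Maillard and M. S. Talebi. How to shrink confidence sets for many equivalent discrete distributions? arXiv:2407.15662, 2024.
- *Recovery of Thoma parameters from cycle values and Schur functors*. arXiv:2612.46390.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
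- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
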